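# Switching Doubles the Memory of Autoregressive Low-rank Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching autoregressions are widely used to divide time series into regimes with distinct dynamics. They can remember the past in two ways, through their lags and through their discrete state. The approximation guarantee for switching autoregressive low-rank tensor (SALT) models uses only the first. With one state and $L$ lags, a stable linear dynamical system (LDS) is predicted with excess log loss $\lambda^{2L+o(L)}$, where $\lambda$ is the forgetting rate of the Kalman filter. In this paper, we ask whether discrete states improve this rate when the data never switch. We prove that they can double the exponent, and no more. For every $\kappa>0$, a SALT model with a fixed number of states and a fixed rank attains $\lambda^{(4-\kappa)L}$. No autoregressive hidden Markov model with a fixed number of states attains $\lambda^{(4+\kappa)L}$, whatever its rank. This ceiling disappears when transitions may depend on recent observations.

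## 1 Introduction

Analyses of neural and behavioral recordings often fit a switching autoregression and interpret its discrete states as modes of the underlying system. The number of states and the number of lags are then treated as answers to separate questions: how many modes are there, and how far back do their dynamics reach? However, a posterior over discrete states also summarizes the past. A model that is short of lags might use its states to make up the difference.

The SALT models of Lee, Warrington, Glaser and Linderman [1] give a setting in which this can be made precise. Their Proposition 1 shows that the Kalman predictor of a stable LDS, truncated at $L$ lags, is a low-rank tensor autoregression with error decaying like $\lambda^L$. In held-out log likelihood this costs about $\lambda^{2L}$ per time step. That construction has one discrete state. *How many lags are the other states worth?*

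There are plausible arguments for two opposite answers. An LDS is Gaussian and switching produces mixtures, so extra states might be useless at exponentially small error. On the other hand, a large chain can discretize the latent state, so more states might buy an arbitrarily good rate.

We show that the answer is a factor of two. Let $\mathcal E(H,L)$ be the least excess log loss attainable with $H$ states and $L$ lags. For every stable LDS that is not a finite-order autoregression,

$$
\lim_{L\to\infty}\frac{\log\mathcal E(1,L)}{L\log\lambda}=2,
\qquad
\sup_H\,\liminf_{L\to\infty}\frac{\log\mathcal E(H,L)}{L\log\lambda}
=\sup_H\,\limsup_{L\to\infty}\frac{\log\mathcal E(H,L)}{L\log\lambda}=4 .
$$

Low-rank models suffice for the gain (Proposition 1), and full-rank models cannot exceed it (Proposition 2). Observation-dependent transitions attain every exponent (Proposition 3).

## 2 Background

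**Notation.** A matrix power series $F(\zeta)=\sum_l[F]_l\zeta^l$ acts on sequences by $(Fy)_t=\sum_l[F]_ly_{t-l}$, and $\|F\|_1=\sum_l\|[F]_l\|$. Constants in $O(\cdot)$, and the generic constant $c>0$, do not depend on $L$. The symbol $\tilde O(\cdot)$ also hides a fixed power of $L$. We write $\phi$ for a standard Gaussian density in any dimension. Throughout, $L$ is large and $n=L^2$.

**Linear dynamical systems.** Let $P$ be the stationary law of a stable Gaussian LDS with observations $y_t\in\mathbb R^N$ and nonsingular observation noise. After an affine change of the observations, its steady-state Kalman predictor is

$$
\hat x_{t+1}=\Gamma\hat x_t+By_t,\qquad y_t=C\hat x_t+e_t,\qquad e_t\overset{\text{iid}}\sim\mathcal N(0,I).
$$

Both $\Gamma$ and $A=\Gamma+BC$ are stable. We discard unreachable and unobservable directions and let $D$ be the remaining latent dimension. Then $e=\Phi y$ and $y=We$, where

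$$
\Phi(\zeta)=I-\zeta C(I-\zeta\Gamma)^{-1}B,\qquad W(\zeta)=\Phi(\zeta)^{-1}=I+\zeta C(I-\zeta A)^{-1}B .
$$

Let $\lambda$ be the spectral radius of $\Gamma$. It is the $\lambda_{\max}$ of [1] when nothing was discarded. We assume $\lambda>0$, since otherwise $\Phi$ is a polynomial. By minimality, $\Phi$ has a pole of modulus $1/\lambda$.

**Switching autoregressive models.** An $H$-state, order-$L$ autoregressive hidden Markov model (ARHMM) has a time-homogeneous Markov chain $z_t\in\{1,\dots,H\}$ and emissions

$$
(\Phi_{z_t}y)_t\sim\mathcal N(b_{z_t},\Sigma_{z_t}),\qquad \Phi_h(\zeta)=I-\sum_{l=1}^LA^{(h)}_{::l}\zeta^l,\qquad\Sigma_h\succ0 .
$$

It is a *Tucker-SALT model of rank at most $r$* if each tensor with slices $A^{(h)}_{::l}$ has all three multilinear ranks at most $r$. In a *recurrent* model [2], the transition from $z_t$ to $z_{t+1}$ may depend on $y_{t-L+1:t}$. Models are not recurrent unless we say so.

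**Excess log loss.** For a model $Q$ with predictive densities $q$, define

$$
\mathcal E(Q)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_P\log\frac{p(y_t\mid y_{<t})}{q(y_t\mid y_{1-L:t-1})}.
$$

Let $\mathcal E(H,L)$ be its infimum over $H$-state, order-$L$ ARHMMs.

The one-state case is classical. If the error in the predictive mean has second-moment matrix $S$, the best choice of covariance gives loss $\frac12\log\det(I+S)$. The spectral density of $y$ is bounded above and below, so the least $\operatorname{tr}S$ is comparable to $\sum_{l>L}\|[\Phi]_l\|^2$. Hence $\mathcal E(1,L)=\lambda^{2L+o(L)}$.

## 3 SALT Models That Switch to Remember

We first describe the model and then state its guarantee.

### 3.1 Generative Model

Fix $1<R<1/\lambda$, $R\lambda<\mu<1$ and $0<\gamma<1/2$. Set $\eta=R^{-\gamma L}$ and $g=\eta^{-2}R^{-L}$, both exponentially small. Define

$$
\Theta=\eta^2(I-\Phi),\qquad F_0(\zeta)=\big(I-\Theta(\zeta)\Theta(\zeta/\mu)\big)^{-1},\qquad F_1(\zeta)=\Theta(\zeta/\mu)F_0(\zeta).\tag{1}
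$$

Appendix B constructs polynomials $\Psi_0,\Psi_1$ of degree at most $L$ such that

$$
\Psi_0-\Theta\Psi_1=\Phi,\qquad\|\Psi_i-F_i\Phi\|_1=O(g).\tag{2}
$$

The discrete state is a pair of independent chains, $z_t=(\xi_t,u_t)$. The *sign* $\xi_t\in\{\pm1\}$ starts uniformly and flips with probability $(1-\mu)/2$. The *register* $u_t$ takes values in a finite subset of $\mathbb R^{4D}$. The emissions are

$$
(\Psi_0y)_t+\xi_t(\Psi_1y)_t\sim\mathcal N(\eta E_{\xi_t}u_t,\ \Sigma_{\xi_t}).\tag{3}
$$

Thus there are only two autoregressive tensors, and the register affects only the bias.

### 3.2 Approximating a Linear Dynamical System

**Proposition 1 (Switching Doubles the Effective Lag).** *For every $\kappa>0$ there is an $H$, depending only on $\kappa$, $D$ and $\lambda$, such that for all large $L$ some $H$-state, order-$L$ Tucker-SALT model $Q$ of rank at most $4D$ satisfies $\mathcal E(Q)\le\lambda^{(4-\kappa)L}$.*

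*Proof sketch.* The full proof is in Appendix B. With the infinite filters $F_i\Phi$ and a Gaussian register, the model generates the LDS exactly along every sign path. Replacing these filters by polynomials perturbs the likelihood by about $g$. The identity in (2) makes the first-order perturbation average to zero over the signs. The likelihood ratio is therefore $1+\tilde O(g^2)$, and the loss is $\tilde O(g^4)$. The register is so weakly coupled to the data that only finitely many of its moments matter, and a finite chain can match them. ∎

## 4 Related Work

**Autoregressive approximations of state space models.** The closest result is Proposition 1 of [1]. Truncating the Kalman predictor is also a standard step in learning theory, most recently in Sattar et al. [3]. Sharan et al. [4] bound the loss of window predictors for general sources. These approximations carry no hidden state beyond the window.

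**Covariances of switching models.** Markov-switching autoregressions have the autocovariances of ARMA processes [5, 6], and regime switching can resemble long memory [7]. These results concern second moments. A small log loss also requires the model to conceal its non-Gaussianity, which is the source of our ceiling.

**Realization and moment matching.** Our Gaussian register is an instance of classical stochastic realization [8]. Discretizing a Markov process by quadrature is due to Tauchen and Hussey [9], and Farmer and Toda [10] match conditional moments. Ma, Wu and Yang [11] give sharp rates for approximation by finite Gaussian mixtures in the static setting. Counting sign changes and deconvolving, as we do in Appendix C, follows Kalai, Moitra and Valiant [12].

**Randomized error cancellation.** Campbell [13] and Hastings [14] square the error of quantum gate approximations by mixing approximations whose first-order errors cancel. We use the same principle. Here, averaging the filters cannot work, because an average of order-$L$ filters still has order $L$. The cancellation instead uses the persistence of the sign.

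## 5 Results

We now show that the factor of two is optimal and identify the assumption responsible for it. Table 1 collects the rates.

| Model with $L$ lags | Supremum of exponents $\alpha$ with loss $\lambda^{\alpha L}$ |
|---|---|
| One state, any rank | $2$ |
| SALT, fixed number of states, rank at most $4D$ | $4$ |
| ARHMM, fixed number of states, any rank | $4$ |
| Recurrent SALT, fixed number of states, rank at most $D$ | $\infty$ |

*Table 1: Approximation rates for a non-switching LDS.*

### 5.1 No Fixed Number of States Does Better

**Proposition 2 (Doubling Is Optimal).** *Fix $H$ and $\kappa>0$. For all large $L$, every $H$-state, order-$L$ ARHMM satisfies $\mathcal E(Q)\ge\lambda^{(4+\kappa)L}$.*

No stability, mixing or boundedness is assumed of $Q$, and all its parameters may depend on $L$.

*Proof sketch.* The full proof is in Appendix C. A very accurate model must spend almost all its time in states that each predict nearly correctly. Disagreements between these states and the Kalman filter then enter the predictive second moment as a sum of squares. By the Cayley–Hamilton theorem, $H$ states cannot hide this sum. It must be small even on a circle of radius slightly above $1/\lambda$, where the density error $\sqrt{\mathcal E}$ is amplified by about $\lambda^{-2L}$. But polynomials cannot approximate $\Phi$ on a circle enclosing one of its poles. ∎

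### 5.2 Recurrent Transitions Remove the Ceiling

**Proposition 3 (Recurrent Switching Attains Every Exponent).** *For every $\alpha>0$ there is an $H$ such that for all large $L$ some recurrent $H$-state, order-$L$ Tucker-SALT model of rank at most $D$ satisfies $\mathcal E(Q)\le\lambda^{\alpha L}$.*

*Proof sketch.* The full proof is in Appendix D. The transition reads each observation as it leaves the window and adds it to a register, which stores the discarded tail of the Kalman filter. Only the moment-matching error remains. ∎

## 6 Discussion

On data from a single LDS, a SALT model can have higher expected held-out likelihood than every non-switching autoregression with almost twice as many lags. A likelihood gain from adding states is therefore not, by itself, evidence of regimes. Proposition 2 limits this effect asymptotically: a non-switching baseline with slightly more than twice the lags removes it. Proposition 3 shows that no multiple independent of the number of states works for recurrent models.

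These results concern approximation. We do not show that expectation-maximization finds these models, and our number of states comes from a compactness argument. It remains open how few states improve on the exponent $2$, whether a finite number attains $4$ exactly, and how fast $H$ must grow with $L$ to exceed it.

# Supplementary Materials

- **Appendix A:** Two Approximation Tools.
- **Appendix B:** Switching Doubles the Effective Lag.
- **Appendix C:** Doubling Is Optimal.
- **Appendix D:** Recurrent Switching Attains Every Exponent.

## A Two Approximation Tools

**Lemma 1 (Finite Registers).** *Fix a norm on $\mathbb R^d$, a number $0<\theta<1$, a compact set $\mathcal K$ of positive definite matrices, and an integer $j\ge1$. There are a finite set $Z\subset\mathbb R^d$ and $c>0$ with the following property. Consider any Gaussian chain*

$$
u_1\sim\mathcal N(0,S_1),\qquad u_{t+1}\sim\mathcal N(Gu_t+a_t,S),
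$$

*with $\|G\|\le\theta$, $\|a_t\|\le1$ and $S_1,S\in\mathcal K$. Some chain on $Z$ has the same joint moments up to total degree $2j$. Its transition probabilities are at least $c$ and are determined by $(G,S,a_t)$.*

*Moreover, let $\eta$ be exponentially small in $L$, and let $X$ be a real quadratic polynomial in $u_{1:n}$ with coefficients $\tilde O(\eta)$. Then the values of $\mathbb E e^X$ under the two chains have ratio $1+\tilde O(\eta^{j+1})$.*

*Proof.* A product Gauss–Hermite rule has positive weights and integrates polynomials of degree at most $4j$ exactly against $\mathcal N(m,S)$. Its nodes lie within some distance $c_0$ of $m$, uniformly over $S\in\mathcal K$. Let $\mathcal B$ be the ball of radius $M$, where $\theta M+1+c_0\le M$. Let $\psi(u)$ list the nonconstant monomials of degree at most $2j$.

For $\|m\|\le\theta M+1$, the Gaussian mean of $\psi$ lies in $\operatorname{conv}\psi(\mathcal B)$. It is an interior point. Otherwise a nonzero polynomial $f$ of degree at most $2j$ would be nonnegative on $\mathcal B$ and have mean zero. It would vanish at every node, giving $\mathbb Ef^2=0$.

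These means form a compact set, so they lie in the interior of $\operatorname{conv}\psi(Z)$ for some finite $Z\subset\mathcal B$. They remain in that hull after a small fixed dilation about the barycenter of $\psi(Z)$. Hence each is a convex combination of $\psi(Z)$ with all weights at least $c$. Use the least-norm such weights as initial and transition probabilities.

Both transition kernels map a polynomial of degree at most $2j$ to the same polynomial, without raising its degree. Integrating out $u_n,u_{n-1},\dots$ in turn shows that the joint moments agree. Thus $\mathbb EX^i$ agrees for $i\le j$. Under either chain, $\mathbb E|X|^{j+1}e^{|X|}=\tilde O(\eta^{j+1})$ and $\mathbb Ee^X=1+o(1)$. ∎

Let $p^\circ$ and $q^\circ$ be the densities of $y_{1:n}$ under the LDS and the model when $y_t=0$ for all $t\le0$. Then $p^\circ=\phi(e_{1:n})$ with $e=\Phi y$. Put $\mathcal G=\{\max_{t\le n}|e_t|\le n\}$.

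**Lemma 2 (From Blocks to Rates).** *Consider order-$L$ ARHMMs, possibly recurrent, with $H$ fixed, transition probabilities at least $c$, bounded biases, $I/2\preceq\Sigma_h\preceq2I$, and $\|\Phi_hW-I\|_1\le1/2$. If $|q^\circ/p^\circ-1|\le\delta\le1/2$ on $\mathcal G$, then $\mathcal E(Q)\le\delta^2+O(e^{-cn})$.*

*Proof.* By Birkhoff's theorem, a stochastic matrix with entries at least $c$ has an image of bounded diameter in Hilbert's projective metric and contracts that metric by a fixed factor (see [15]). Multiplication by likelihoods preserves the metric.

Let $q^\flat$ be the predictive density at time $t$ obtained by restarting the filter uniformly at time $t-\lfloor n/3\rfloor$. It follows that $|\log q-\log q^\flat|=O(e^{-cn})$, for all observations and every earlier initialization. Also $\log q^\flat$ lies between the smallest and largest emission log densities, so its second moment is $O(1)$ under both $P$ and $p^\circ$.

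At time $n$, $q^\flat$ depends only on $y_s$ with $n/2\le s\le n$. Under $P$ we can write $y_s=y_s^\circ+CA^{s-1}\hat x_1$, with $y^\circ\sim p^\circ$ independent of $\hat x_1$. Since $\operatorname{Cov}y^\circ\succeq\|\Phi\|_1^{-2}I$, the two laws of this window are $O(e^{-cn})$ apart in total variation. Hence $\mathcal E(Q)$ equals the last term in the chain rule for $\mathrm{KL}(p^\circ\|q^\circ)$, up to $O(e^{-cn})$. It suffices to bound that divergence.

Under $q^\circ$, the hypothesis on $\Phi_hW$ gives $\max_t|e_t|\le2\max_t|(\Phi_{z_t}y)_t|$. So $\mathcal G^c$ has probability $O(e^{-cn^2})$ under both densities. With $\ell=q^\circ/p^\circ$, we also have $-\log\ell\le O(n)(1+\max_t|e_t|^2)$. Therefore

$$
\mathrm{KL}(p^\circ\|q^\circ)\le\mathbb E_{p^\circ}[\ell-1-\log\ell;\mathcal G]+q^\circ(\mathcal G^c)+\mathbb E_{p^\circ}[-\log\ell;\mathcal G^c]\le\delta^2+O(e^{-cn^2}).\qquad∎
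$$

## B Switching Doubles the Effective Lag

We prove Proposition 1 using the parameters of Section 3.1. Choose latent coordinates with $\|\Gamma\|<\mu/R$. In the submultiplicative norm $\sum_lR^l\|[\,\cdot\,]_l\|$, the series $\Phi$ is bounded, while $F_0-I$ and $F_1$ are $O(\eta^2)$. From (1),

$$
F_0-\Theta F_1=I,\qquad F_1(\mu\zeta)F_0(\mu\zeta)^{-1}=\Theta(\zeta).\tag{4}
$$

**The polynomials.** Set $[\Psi_1]_l=[F_1\Phi]_l$ for $l\le L-D$ and $[\Psi_1]_l=0$ for $l>L$. Define

$$
X_0=-B,\qquad X_l=\Gamma X_{l-1}+\eta^2B[\Psi_1]_l .
$$

Then $X_{L-D}=O(R^{-L})$. The matrix $\Omega=\sum_{i=0}^{D-1}\Gamma^iBB^\top(\Gamma^i)^\top$ is invertible by reachability. Choose the remaining coefficients as

$$
[\Psi_1]_{L-i}=-\eta^{-2}B^\top(\Gamma^i)^\top\Omega^{-1}\Gamma^DX_{L-D},\qquad0\le i<D .
$$

They are $O(g)$, and they force $X_l=0$ for $l\ge L$. Consequently

$$
\Psi_0:=\Phi+\Theta\Psi_1=I+(I-\Phi)(\eta^2\Psi_1-I)=I+\zeta C\sum_lX_l\zeta^l
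$$

has degree at most $L$. By (4), $\Psi_0-F_0\Phi=\Theta(\Psi_1-F_1\Phi)$. This proves (2), with $\Psi_0(0)=I$ and $\Psi_1(0)=0$.

**An exact Gaussian register.** Let all sequences start at time $1$. For a sign path $\xi$, write $(F_\xi e)_t=(F_0e)_t+\xi_t(F_1e)_t$. The sequences $a=F_0e$ and $b=F_1e$ solve $a=e+\Theta(\zeta)b$ and $b=\Theta(\zeta/\mu)a$. Stacking the states of these two filters realizes $r=F_\xi e$ as

$$
x_1=0,\qquad x_{t+1}=Gx_t+Je_t,\qquad r_t=e_t+\eta^2C_{\xi_t}x_t,\tag{5}
$$

where

$$
G=\begin{pmatrix}\Gamma&\eta^2BC\\ \eta^2BC/\mu&\Gamma/\mu\end{pmatrix},\qquad J=\begin{pmatrix}0\\B/\mu\end{pmatrix},\qquad C_\pm=(C,\ \pm C).
$$

For large $L$, $\|G\|\le\theta:=1/R$. Define

$$
S=I+\eta^2JJ^\top-GG^\top,\qquad C'_\pm=2(J-GC_\pm^\top)^\top S^{-1},
$$

$$
E_\pm=(C_\pm,\ C'_\pm),\qquad\Sigma_\pm=I-\eta^2\big(C_\pm C_\pm^\top+\tfrac12C'_\pm SC_\pm'^\top\big).
$$

Here $(1-\theta^2)I\preceq S\preceq2I$ and $\Sigma_\pm=I+O(\eta^2)$. Let $s_1\sim\mathcal N(0,I)$ and $s_{t+1}=Gs_t+\omega_t+\omega_t'$, with independent $\omega_t,\omega_t'\sim\mathcal N(0,S/2)$. The register is $u_t=(s_t,\omega_t)$. Its law does not depend on $\xi$.

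We claim that, for every sign path, emissions $r_t\sim\mathcal N(\eta E_{\xi_t}u_t,\Sigma_{\xi_t})$ have the law in (5). Compute $x_t$ and $e_t$ from the emissions by (5), and suppose $s_t\mid r_{<t}\sim\mathcal N(\eta x_t,I)$. Then

$$
\begin{pmatrix}r_t\\s_{t+1}\end{pmatrix}\Big|\ r_{<t}\ \sim\ \mathcal N\left(\begin{pmatrix}\eta^2C_{\xi_t}x_t\\ \eta Gx_t\end{pmatrix},\begin{pmatrix}I&\eta J^\top\\ \eta J&I+\eta^2JJ^\top\end{pmatrix}\right).
$$

So $e_t$ is standard Gaussian given the past, and $s_{t+1}\mid r_{\le t}\sim\mathcal N(\eta x_{t+1},I)$. The claim follows by induction. Since $F_\xi$ is unit lower triangular, the claim says that

$$
\mathbb E_u\prod_{t=1}^n\mathcal N(r_t;\eta E_{\xi_t}u_t,\Sigma_{\xi_t})=\phi(F_\xi^{-1}r).\tag{6}
$$

**A finite register.** The mean map $(s,\omega)\mapsto(Gs+\omega,0)$ has norm at most $\theta$ for the norm $|s|+|\omega|/\theta$. Apply Lemma 1 with $j=\lceil2/\gamma\rceil$. This defines the model (3), with $H=2|Z|$ depending only on $D$, $R$ and $\gamma$.

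The product in (6) equals $e^X\prod_t\mathcal N(r_t;0,\Sigma_{\xi_t})$, where $X$ is quadratic in $u$. When $|r|=\tilde O(1)$, its coefficients are $\tilde O(\eta)$. So (6) holds for the finite register up to a factor $1+\tilde O(\eta^{j+1})=1+\tilde O(g^2)$.

**Averaging over signs.** Put $\Delta_i=\Psi_iW-F_i$, and define $\Delta_\xi$ in the same way as $F_\xi$. Then $\|\Delta_i\|_1=O(g)$ and $\Delta_0=\Theta\Delta_1$. The left side of (3) is $(F_\xi+\Delta_\xi)e$. Let $Y=F_\xi^{-1}\Delta_\xi e$, which is $\tilde O(g)$ on $\mathcal G$, uniformly in $\xi$. On $\mathcal G$,

$$
\frac{q^\circ}{p^\circ}=\big(1+\tilde O(g^2)\big)\,\mathbb E_\xi\frac{\phi(e+Y)}{\phi(e)}=1-e^\top\mathbb E_\xi Y+\tilde O(g^2).\tag{7}
$$

Fix $e$, and let $m_t=\mathbb E_\xi Y_t$ and $m_t'=\mathbb E_\xi[\xi_tY_t]$. Since $Y_s$ depends only on $\xi_{\le s}$, we have $\mathbb E_\xi[\xi_tY_{t-l}]=\mu^lm'_{t-l}$. Average the equation $(F_\xi Y)_t=(\Delta_\xi e)_t$, first as it stands and then after multiplying by $\xi_t$. This gives

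$$
F_0(\zeta)m+F_1(\mu\zeta)m'=\Delta_0e,\qquad F_1(\zeta)m+F_0(\mu\zeta)m'=\Delta_1e .
$$

This system is unit lower triangular in time, so its solution is unique. By (4) and $\Delta_0=\Theta\Delta_1$, it is solved by $m=0$ and $m'=F_0(\mu\zeta)^{-1}\Delta_1e$. The linear term in (7) therefore vanishes.

Each state has $\|\Phi_hW-I\|_1=O(\eta^2+g)$, so Lemma 2 applies and gives

$$
\mathcal E(Q)=\tilde O(g^4)=\tilde O\big(R^{-4(1-2\gamma)L}\big).
$$

Taking $R$ close to $1/\lambda$ and $\gamma$ close to zero yields the stated rate.

**The rank.** Every nonconstant coefficient of $\Psi_0\pm\Psi_1$ has its columns in $\operatorname{range}C+\operatorname{range}B^\top$ and its rows in the row space of $B$. For $1\le l\le L-D$, these coefficients are those of $(F_0\pm F_1)\Phi$. By (5), that series has a realization of dimension $3D$, so by Cayley–Hamilton its nonconstant coefficients span at most $3D$ dimensions. The last $D$ lags add at most $D$. The multilinear ranks are thus at most $(2D,D,4D)$. ∎

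## C Doubling Is Optimal

### C.1 Mixtures that are nearly Gaussian

In this subsection $\phi_v$ is the $\mathcal N(0,v)$ density on $\mathbb R$, and $\|\cdot\|_1$ is the $L^1$ norm.

**Lemma 3.** *If $f\in L^1(\mathbb R)$ changes sign $k$ times, then $\|f*\phi_v\|_1\le C_k\|f*\phi_{2v}\|_1$ for every $v>0$.*

*Proof.* By scaling, take $v=1$. Let $x_1,\dots,x_k$ be the sign changes. The function $\sigma(x)=\int_0^x(\sin t/t)^2dt$ is odd, increasing, bounded and band-limited, with $\sigma'(0)=1$. Put $\sigma_i(x)=\prod_{l\le i}\sigma(x-x_l)$, with $\sigma_0=1$. Then $\sigma_kf$ has constant sign.

Let $\psi_0=\phi_1*h$ with $|h|\le1$, and define

$$
\psi_i(x)=\frac{\psi_{i-1}(x)-\psi_{i-1}(x_i)}{\sigma(x-x_i)} .
$$

By induction and Taylor's formula at $x_i$, each derivative of $\psi_i$ is bounded independently of $h$ and of the points $x_l$. Since $\psi_0=\sum_{i<k}\psi_i(x_{i+1})\sigma_i+\psi_k\sigma_k$, we get

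$$
\Big|\int\psi_0f\Big|\le O(1)\sum_{i\le k}\Big|\int\sigma_if\Big| .
$$

Each $\sigma_i$ is bounded with spectrum in $[-2k,2k]$. It therefore equals $\phi_2*\nu*\sigma_i$ for a Schwartz function $\nu$ depending only on $k$. So each integral on the right is $O(\|f*\phi_2\|_1)$. Take the supremum over $h$. ∎

A nonzero real combination $f$ of at most $H+1$ Gaussian densities has a number of zeros bounded in terms of $H$. This follows from Rolle's theorem: allow polynomial coefficients, divide by one exponential, differentiate until its term disappears, and repeat.

Write $f^{[w]}$ for $f$ with every variance reduced by $w$. Suppose all variances are at least $w+u$, with $0\le w\le1$ and $0<u\le1$. Then, with constants depending only on $H$,

$$
\|f^{[w]}\|_1\le O(u^{-a_0})\|f\|_1,\qquad\|f\|_\infty\le O(u^{-1/2})\|f\|_1 .\tag{8}
$$

For the first bound, apply Lemma 3 to $f^{[w+u/2]}$ with $v=u/2,u,2u,\dots$. For the second, write $f=f^{[u/4]}*\phi_{u/4}$ and apply Lemma 3 once to $f^{[u/2]}$.

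**Lemma 4.** *For each $H$ there is an $a$ such that, for all sufficiently small $\eta$, the following holds. If $\pi_h\ge0$ and $\|\sum_{h=1}^H\pi_h\mathcal N(m_h,v_h)-\phi_1\|_1\le\delta$, then*

$$
\sum_{h:\ |m_h|+|v_h-1|>\eta}\pi_h\ \le\ \eta^{-a}\delta+e^{-1/\eta}.
$$

*Proof.* Let $f$ be the difference inside the norm, let $\tau=\eta^4$, and let $v_*=\min_hv_h$.

Suppose first that $v_*<1-\tau$, and let $K$ be a large constant. By pigeonhole there is $u\in[\tau K^{-H-1},\tau/K]$ such that no $v_h-v_*$ lies in $(u,Ku)$. With $w=\max(v_*-u,0)$, write $f^{[w]}=f_1+f_2$. Here $f_1\ge0$ collects the components with $v_h-v_*\le u$, whose variances are now at most $2u$. All variances in $f_2$, including that of the negative term, are at least $Ku$. By (8), or trivially if $w=0$, we have $\delta':=\|f^{[w]}\|_1=O(u^{-a_0}\delta)$.

Let $\pi$ be the mass of $f_1$. At least half of it lies in the set $\mathcal J$ of points within $2\sqrt u$ of its means, and $\mathcal J$ has length at most $4H\sqrt u$. By (8), for $K$ large enough,

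$$
\int_{\mathcal J}|f_2|\le O(K^{-1/2})\|f_2\|_1\le(\pi+\delta')/4 .
$$

Thus $\pi/2\le\delta'+(\pi+\delta')/4$, so $\pi\le5\delta'$. Delete these components and repeat. After at most $H$ rounds, all remaining variances are at least $1-\tau$. Both the deleted mass and the new error are at most $\tau^{-O(1)}\delta$.

Now reduce all variances by $1-2\tau$. By (8), the error is still at most $\tau^{-O(1)}\delta$. Each remaining component with $|m_h|+|v_h-1|>\eta$ has at least half its mass outside $[-\eta/2,\eta/2]$. The reference density $\phi_{2\tau}$ has mass at most $2e^{-1/(16\eta^2)}$ there. ∎

### C.2 Proof of Proposition 2

Suppose the proposition fails. Then there is $R_2>1/\lambda$ such that, for infinitely many $L$, some $H$-state model has $\mathcal E(Q)<R_2^{-4L}$. Fix $R_1\in(1/\lambda,R_2)$. Put $\delta=R_1^{-2L}$ and $\eta=e^{-\gamma L}$, where $\gamma>0$ is small enough that $\eta^{-a}R_2^{-2L}\le\delta$.

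**Reduction to one block.** Some block of $n$ consecutive times, relabeled $1,\dots,n$, has total excess loss at most $nR_2^{-4L}$. By Markov's inequality we can fix a past $y_{\le0}$ for which $\hat x_1=O(1)$ and the conditional divergence on the block is at most $4nR_2^{-4L}$.

Condition on this past and use $e=e_{1:n}$ as coordinates. Under $P$ their density is $\phi$, and Pinsker's inequality gives $\|q-\phi\|_1=\tilde O(R_2^{-2L})$. Under $Q$, the states still form a Markov chain with the model's transition matrix $\Pi$, and

$$
e_t\mid e_{<t},\,z_t=h\ \sim\ \mathcal N(m_t(h;e),\Sigma_h),
$$

where $m_t(h;\cdot)$ is affine in $e_{<t}$.

**Discarding states that predict badly.** The triangle inequality gives $\mathbb E_Q\|q(\cdot\mid e_{<t})-\phi\|_1\le2\|q-\phi\|_1$. Apply Lemma 4 to the projections of $q(\cdot\mid e_{<t})$ on the coordinate axes and their pairwise bisectors, and sum over $t$. With $Q$-probability $1-\tilde O(\delta)$,

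$$
|m_t(z_t;e)|+\|\Sigma_{z_t}-I\|=O(\eta)\quad\text{for all }t\le n.\tag{9}
$$

Call a path $z_{1:n}$ *good* if (9) has conditional probability at least $1/2$ given that path. The other paths have total probability $\tilde O(\delta)$. Call a pair $(t,h)$ *weak* if $\Sigma_h-I$ and all coefficients of $m_t(h;\cdot)$ are $O(\eta)$.

Given a good path, $m_t(z_t;e)$ is a Gaussian vector whose norm has median $O(\eta)$. Its second moment is therefore $O(\eta^2)$. Since $e_t=m_t+\Sigma_{z_t}^{1/2}\varepsilon_t$ with independent standard noise, it follows that $\mathbb E[e\mid z]=\tilde O(\eta)$ and $\operatorname{Cov}(e\mid z)\succeq I/2$. The second-moment bound now controls the linear coefficients of $m_t$, and then its constant term. So every $(t,z_t)$ on a good path is weak.

We have $\hat x_{t+1}=A\hat x_t+Be_t$. By reachability, there is $e^\circ=O(1)$, supported on times $1,\dots,D$, that makes $\hat x_t$ and $y_t$ vanish for $t>D$. Let $t_*=L+D+1$, and from now on write $F_h=\Phi_hW$. For $t\ge t_*$,

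$$
m_t(h;e^\circ+v)=b_h-((F_h-I)v)_t .\tag{10}
$$

Let $\mathcal S$ be the set of states that occur on a good path at some time $t\ge t_*$. For $h\in\mathcal S$, equation (10) shows that $b_h$ and $[F_h]_l$ are $O(\eta)$ for $1\le l\le L+D$. Since $\det(I-\zeta A)F_h$ has degree at most $L+D$, the later coefficients obey a fixed stable recurrence and are also $O(\eta)$. Thus $(t,h)$ is weak for *all* $t\ge t_*$ and $h\in\mathcal S$.

Call $z_{1:t}$ *admissible* if it agrees with some good path before time $t_*$ and stays in $\mathcal S$ from then on. Inadmissible paths have total probability $\tilde O(\delta)$.

**The predictive second moment is nearly constant.** For $t_*\le t\le n$, define

$$
g_s(h;e)=\frac{\mathcal N(e_s;m_s(h;e),\Sigma_h)}{\phi(e_s)},\qquad
\alpha_t(h;e)=\sum_{\substack{z_{1:t}\text{ admissible}\\ z_t=h}}Q(z_{1:t})\prod_{s<t}g_s(z_s;e),
$$

$$
o_t(h;e)=m_t(h;e)^\top m_t(h;e)+\operatorname{tr}(\Sigma_h-I),\qquad V_t=\sum_{h\in\mathcal S}\alpha_t(h)\,o_t(h).
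$$

The function $\ell_t=\sum_h\alpha_t(h)g_t(h)$ satisfies $\mathbb E_\phi|\ell_t-1|=\tilde O(\delta)$, and

$$
V_t=\int(|e_t|^2-N)(\ell_t-1)\,\phi(e_t)\,de_t .
$$

Given an admissible path, $e_t$ is Gaussian with bounded mean and covariance. Splitting the integral at $|e_t|=n$ therefore gives $\mathbb E_\phi|V_t|=\tilde O(\delta)$.

We turn this into a derivative bound. The function $V_t$ is entire. For weak pairs, $\log g_s$ and $o_s$ are $\tilde O(\eta)(1+|e|^2)$, also for complex $e$. Hence $V_t=O(1)$ on the complex ball of radius $\eta^{-1/3}$. Its Taylor polynomial $T$, of a sufficiently large fixed degree $k$, is then within $\delta$ of $V_t$ on the complex ball of radius $n$.

For polynomials of degree at most $k$, Gaussian hypercontractivity gives $\|T\|_{L^2(\phi)}\le C_k\|T\|_{L^1(\phi)}$ in every dimension [16, Chapter 5]. Splitting at $|e|=n$,

$$
\|T\|_{L^2(\phi)}\le\tilde O(\delta)+O(e^{-cn^2})\|T\|_{L^2(\phi)} .
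$$

Expanding in Hermite polynomials shows that all coefficients of $T$ are $\tilde O(\delta)$. So $V_t=\tilde O(\delta)$ on the complex ball of radius $n$. Cauchy's estimate gives the first of the following bounds, and the bound on $\log g_s$ gives the second:

$$
\|\nabla^2V_t(e^\circ)\|=\tilde O(\delta),\qquad\sum_h\alpha_t(h;e^\circ)=1+o(1).\tag{11}
$$

**Probing near a pole.** Let $\zeta_0$ be a pole of $\Phi$ with $|\zeta_0|=1/\lambda$. Choose a column of $\Phi$ having this pole. Multiply the corresponding coordinate vector by the column's least common denominator, and call the result $f(\zeta)$. Then $f$ and $d=\Phi f$ are real vector polynomials of degree at most $D$, with $f(\zeta_0)=0$ and $d(\zeta_0)\ne0$.

For $h\in\mathcal S$, put

$$
U_h=(F_h-I)d=\Phi_hf-d,\qquad\beta_t(\zeta)=\sum_h\alpha_t(h;e^\circ)\,|U_h(\zeta)|^2 .
$$

Each $U_h$ is a polynomial of degree at most $L+D$ with coefficients $O(\eta)$. Since $U_h(\zeta_0)=-d(\zeta_0)$ for every $h$,

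$$
\beta_t(\zeta_0)=|d(\zeta_0)|^2+o(1).\tag{12}
$$

Let $M=\operatorname{diag}(g_t(\cdot\,;e^\circ))\,\Pi_{\mathcal S\times\mathcal S}$. This nonnegative matrix is the same for all $t\ge t_*$, and its row sums are at most $1+O(\eta)$. At $e^\circ$, the row vectors $\alpha_t$ satisfy $\alpha_{t+1}=\alpha_tM$.

Let $\chi$ be the characteristic polynomial of $M$. It has at most $H$ roots. We can therefore choose $R$, in a fixed compact subinterval of $(1/\lambda,R_1)$, so that $R^{-1}$ and $R^{-2}$ differ by at least $c$ from the modulus of every root. All estimates below are uniform over $|\zeta|=R$.

Fix $t$ with $t_*+L+D\le t\le n-3H$. Apply the filter $d$ to the scalar sequence $s\mapsto\zeta^{t-s}\mathbf 1\{s\ge t-L-D\}$, and call the result $v$. Then $|v|=O(R^L)$. Set $e=e^\circ+xv+x'\bar v$ for complex variables $x,x'$. By (10), for $i\ge0$,

$$
e_{t+i}=x\zeta^{-i}d(\zeta)+x'\,\overline{\zeta^{-i}d(\zeta)},\qquad
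m_{t+i}(h)=b_h-x\zeta^{-i}U_h(\zeta)-x'\,\overline{\zeta^{-i}U_h(\zeta)}.\tag{13}
$$

Derivatives below are taken at $x=x'=0$. By (11), for $0\le j\le3H$,

$$
\partial_x\partial_{x'}V_{t+j}=\tilde O(\delta R^{2L})=o(1).\tag{14}
$$

**Eliminating what the chain remembers.** Write $V_{t+j}=\alpha_t\psi_j$, where

$$
\psi_j=\Big(\prod_{i=0}^{j-1}\operatorname{diag}(g_{t+i})\,\Pi_{\mathcal S\times\mathcal S}\Big)o_{t+j}.
$$

By (13), there are vectors $o_*,o_*'$ and a diagonal matrix $\Lambda$, all independent of $j$, such that at the origin

$$
\psi_j=M^jo_*,\qquad\partial_x\psi_j=\sum_{i<j}(M/\zeta)^i\Lambda M^{j-i}o_*+(M/\zeta)^jo_*' .
$$

Both are fixed linear functions of the $j$th power of a block triangular matrix with diagonal blocks $M/\zeta$ and $M$. The same holds for $\partial_{x'}\psi_j$ with $\bar\zeta$ in place of $\zeta$. Define

$$
p(X)=\sum_{j=0}^{3H}p_jX^j=\chi(X)\,\chi(\zeta X)\,\chi(\bar\zeta X).
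$$

Then $p_j=O(1)$, and $|p(R^{-2})|\ge c$ by the choice of $R$. By Cayley–Hamilton, $\sum_jp_j\psi_j$ and both its first derivatives vanish at the origin. So all derivatives of $\alpha_t$ drop out:

$$
\sum_jp_j\,\partial_x\partial_{x'}V_{t+j}=\sum_jp_j\,\alpha_t\,\partial_x\partial_{x'}\psi_j .\tag{15}
$$

Let $w_h=1+|U_h(\zeta)|$. By (13), the first and mixed derivatives of $g_{t+i}(h)$ are $O(w_h)$ and $O(w_h^2)$. The factor $o_{t+j}(h)$ is $O(\eta)$, its first derivatives are $O(\eta w_h)$, and its mixed derivative is $2R^{-2j}|U_h(\zeta)|^2$.

Placing both derivatives on $o_{t+j}$ contributes $2R^{-2j}\beta_{t+j}$ to $\alpha_t\,\partial_x\partial_{x'}\psi_j$. Every other term is a sum over paths of the path's nonnegative weight times $O(\eta\,w_{z_s}w_{z_{s'}})$, with $t\le s,s'\le t+j$. The paths with $z_s=h$ have total weight at most $2\alpha_s(h;e^\circ)$. Using $2ww'\le w^2+w'^2$, equations (14) and (15) give

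$$
\Big|\sum_jp_jR^{-2j}\beta_{t+j}(\zeta)\Big|\le O(\eta)\sum_{j=0}^{3H}\beta_{t+j}(\zeta)+o(1).\tag{16}
$$

**The contradiction.** Fix $\theta\in[1/2,1)$. Average over the allowed $t$ with weights proportional to $\theta^{|t-n/2|}$, and let $\bar\beta$ be the average of $\beta_t$.

Shifting $t$ by at most $3H$ changes a weight by a factor $1+O(1-\theta)$, with a constant depending only on $H$. The end terms are negligible, since their weights are $\theta^{L^2/2-O(L)}$ and $\beta_t=O(R^{2L})$. So the average of $\beta_{t+j}$ is $(1+O(1-\theta))\bar\beta+o(1)$, and (16) becomes

$$
\big(|p(R^{-2})|-O(1-\theta)-O(\eta)\big)\,\bar\beta(\zeta)\le o(1).
$$

Choose $\theta$ close enough to $1$, independently of $L$. Then $\bar\beta=o(1)$ uniformly on $|\zeta|=R$.

The function $\bar\beta$ is a nonnegative combination of squared moduli of polynomials, so it is subharmonic. Since $|\zeta_0|<R$, the maximum principle gives $\bar\beta(\zeta_0)=o(1)$. This contradicts (12). ∎

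## D Recurrent Switching Attains Every Exponent

We prove Proposition 3. Fix $1<R<1/\lambda$, choose coordinates with $\|\Gamma\|<1/R$, and let $\eta=R^{-L/2}$. Every state uses the Kalman predictor truncated at $L-1$ lags, whose tensor has Tucker rank at most $D$. Its residual is

$$
r_t=y_t-\sum_{l=1}^{L-1}C\Gamma^{l-1}By_{t-l}=e_t+Cx_t,\qquad x_{t+1}=\Gamma x_t+\Gamma^{L-1}By_{t-L+1},
$$

with $x_1=0$ when the past is zero.

**An exact Gaussian register.** Put $U=I-\eta^2C^\top C$ and

$$
a_t=\eta^{-1}\Gamma^{L-1}By_{t-L+1}-\eta\,\Gamma U^{-1}C^\top r_t,
$$

which is a function of $y_{t-L+1:t}$. Consider the model with $u_1\sim\mathcal N(0,I)$ and

$$
r_t\sim\mathcal N(\eta Cu_t,\ I-\eta^2CC^\top),\qquad u_{t+1}\sim\mathcal N(\Gamma U^{-1}u_t+a_t,\ I-\Gamma U^{-1}\Gamma^\top).
$$

Suppose $u_t\mid y_{<t}\sim\mathcal N(x_t/\eta,I)$. Then $r_t\mid y_{<t}\sim\mathcal N(Cx_t,I)$, as under the LDS. Moreover,

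$$
u_t\mid y_{\le t}\sim\mathcal N(Ux_t/\eta+\eta C^\top r_t,\ U),
$$

so $u_{t+1}\mid y_{\le t}\sim\mathcal N(x_{t+1}/\eta,I)$. By induction, this model has density exactly $p^\circ$.

**A finite register.** Replace the register by the chain of Lemma 1, setting $a_t$ to zero whenever $|a_t|>1$. This never happens on $\mathcal G$, where $a_t=\tilde O(\eta)$.

For fixed $y\in\mathcal G$, the product of the emission densities depends on $u$ only through $e^X$, where $X$ is quadratic with coefficients $\tilde O(\eta)$. Lemma 1 gives $q^\circ/p^\circ=1+\tilde O(\eta^{j+1})$ on $\mathcal G$. Lemma 2 then gives $\mathcal E(Q)=\tilde O(R^{-(j+1)L})$. Taking $j$ large enough proves the claim. ∎
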